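\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Nash Equilibria with DFA Goals:\\ A Direct Proof of PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an iterated Boolean game with any number of agents, each with a goal
given by a deterministic finite automaton (DFA). Rajasekaran and Vardi proved
that it is PSPACE-complete to decide whether some pure strategy Nash
equilibrium satisfies exactly a prescribed set of agents. Their upper bound
passes through tree automata, safety games and B\"uchi automata. We give a proof
that uses none of these, and in which no auxiliary game is defined or solved.
The DFA states that a losing agent can reach by deviating from an equilibrium
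form a set with a one-step closure property, and a polynomial-space machine can
simply guess that set. The upper bound then comes down to one induction, the
pigeonhole principle and Savitch's theorem. The lower bound is the known short
reduction, which we give in full.
\end{abstract}

\section{Introduction}

A system whose components pursue their own objectives is naturally viewed as a
game, and its stable behaviors as Nash equilibria. In an \emph{iterated Boolean
game} (iBG) \cite{GHW15}, the agents act simultaneously in each of infinitely
many rounds, and each agent wants the resulting trace to satisfy its temporal
goal. Gutierrez, Perelli and Wooldridge \cite{GPW17} studied
\emph{finite-horizon} goals, which are met by a finite prefix of the trace.

Rajasekaran and Vardi \cite{RV21} isolated the strategic part of this setting by
taking the goals to be DFAs. They asked whether a given set $W$ of agents is the
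set of winners of some pure strategy Nash equilibrium, called a $W$-NE, and
proved the problem PSPACE-complete \cite[Theorem 5.3]{RV21}. A sequel
\cite{RV22} considers more succinct goal automata. Their upper bound has three
stages. A tree automaton is built to recognize the $W$-NEs; its nonemptiness
from certain states is shown to be captured by safety games; and the solutions
of these games are used to prune a B\"uchi word automaton, which is searched for
a lasso.

Tree automata are known to be avoidable in problems of this kind. The shortest
route that we know, and the closest to ours, is the \emph{punishment} method,
used for concurrent games by Ummels and Wojtczak \cite[Section 6]{UW11a} and by
Gutierrez, Najib, Perelli and Wooldridge \cite[Section 5]{GNPW20}. One builds a
turn-based zero-sum game against each potential deviator, invokes a theorem that
solves it, and carries its optimal strategies back to the concurrent game. One
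then looks for a trace from which every deviation can be punished. Other general
methods rest on the suspect game of Bouyer, Brenguier, Markey and Ummels
\cite{BBMU15} or, for turn-based games, on alternating parity automata
\cite{BFGR26}.

Our proof removes the zero-sum stage as well. We never need to know \emph{all}
the states at which a deviator can be punished. An equilibrium already supplies
enough of them, namely the states that the deviator can reach against it. This
set is closed under deviations by its very definition, it has polynomial size,
and its closure can be checked one transition at a time. It can therefore be
guessed.

The ingredients are not new. Closed sets of this sort are the traps, or
inductive invariants, of games on graphs \cite{Zie98}. Following an agreed trace
and punishing whoever leaves it is classical in repeated games \cite{Abr88}, and
is the construction used in \cite{UW11a,GNPW20,RV21}. Guessing a certificate
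in place of computing a solution appears for other equilibrium problems in
\cite[Theorem 5.5]{UW11b} and \cite[Theorem 5.4]{Bri26}, and the on-the-fly
search for a lasso is standard \cite{VW94}.

Our contribution is the resulting proof that $W$-NE existence, for iBGs with DFA
goals and an unbounded number of agents, is PSPACE-complete. One elementary
equivalence, Theorem~\ref{thm:char}, replaces Sections 3 and 4 of \cite{RV21}.
The only results used without proof are the theorems of Savitch and Kozen stated
below. For the lower bound we follow \cite{RV21} and claim no improvement.

\section{Background}

\subsection{Automata and Complexity}

A DFA $A=\langle Q,q_0,\Sigma,\delta,F\rangle$ has a finite state set $Q$, an
initial state $q_0$, a finite alphabet $\Sigma$, a total transition function
$\delta:Q\times\Sigma\to Q$ and a set $F\subseteq Q$ of accepting states. Its
language is $L(A)\subseteq\Sigma^*$. An infinite word \emph{satisfies} $A$ if it
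has a finite prefix in $L(A)$. (In \cite{RV21} it is assumed that $q_0\notin F$;
we do not need this.) We use two classical results.

\begin{description}
\item[Savitch \cite{Sav70}.] Every language accepted by a nondeterministic
Turing machine in polynomial space is in PSPACE.
\item[Kozen \cite{Koz77}.] Given a list of DFAs over a common alphabet, it is
PSPACE-complete to decide whether some word is accepted by all of them.
\end{description}

\subsection{Concurrent Games and iBGs}

We work in the model of \cite{RV21}, where actions come from arbitrary finite
alphabets.

\begin{definition}[iBG with DFA Goals]
A game $G$ has a set $\Omega=\{0,\ldots,k-1\}$ of \emph{agents}. Agent $i$ has a
finite nonempty set $\Sigma_i$ of \emph{actions}, possibly a singleton, and a
\emph{goal} DFA $A^i=\langle Q^i,q^i_0,\Sigma,\delta^i,F^i\rangle$ over the set
$\Sigma=\Sigma_0\times\cdots\times\Sigma_{k-1}$ of \emph{decisions}.
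\end{definition}

Words in $\Sigma^*$ are \emph{histories} and words in $\Sigma^\omega$ are
\emph{traces}. We write $q^i(h)$ for the state of $A^i$ after reading the
history $h$. For decisions $\alpha$ and $\beta$, we write $\alpha\sim_j\beta$ if
they agree in every coordinate except possibly the $j$-th.

\begin{definition}[Strategy Profile, Primary Trace]
A (pure) \emph{strategy} of agent $i$ is a map $\pi_i:\Sigma^*\to\Sigma_i$. A
\emph{profile} consists of one strategy per agent, so it is a map
$\pi:\Sigma^*\to\Sigma$. Its \emph{primary trace} $t_\pi$ is the trace in which
every finite prefix $h$ is followed by $\pi(h)$.
\end{definition}

\begin{definition}[$W$-NE]
Let $W\subseteq\Omega$. A profile $\pi$ is a \emph{$W$-NE} if $t_\pi$ satisfies
$A^i$ exactly when $i\in W$, and no agent $j\notin W$ can obtain a primary trace
satisfying $A^j$ by replacing $\pi_j$ with another strategy.
\end{definition}

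The input lists the agents, their actions and the states of their goals, and
gives each $\delta^i$ as a table. The problem to be classified is this:
\emph{given $G$ and $W$, does $G$ have a $W$-NE?}

\section{Trap Framework}

In this section we fix $G$ and $W$ and describe the primary traces of the
$W$-NEs by conditions that do not mention strategies.

\subsection{Histories of a Deviating Agent}

We first restate the definition of a $W$-NE in terms of finite words. For a
profile $\pi$ and an agent $j$, let $H^j_\pi$ be the set of histories in which
every agent other than $j$ has followed $\pi$. That is, $\varepsilon\in H^j_\pi$
and
\begin{equation}\label{eq:H}
h\beta\in H^j_\pi
\quad\Longleftrightarrow\quad
h\in H^j_\pi\ \text{ and }\ \beta\sim_j\pi(h).
\end{equation}

\begin{lemma}\label{lem:hist}
A profile $\pi$ is a $W$-NE iff $t_\pi$ satisfies $A^i$ for every $i\in W$ and,
for every $j\notin W$, the DFA $A^j$ accepts no history in $H^j_\pi$.
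\end{lemma}

\begin{proof}
It suffices to see that $H^j_\pi$ consists of the finite prefixes of the primary
traces that $j$ can obtain by keeping or replacing $\pi_j$. Every such prefix
lies in $H^j_\pi$ by \eqref{eq:H}. Conversely, $j$ produces any given
$h\in H^j_\pi$ by playing its own coordinates of $h$ in the first $|h|$ rounds.
\end{proof}

\subsection{Traps and $W$-NE Traces}

\begin{definition}[Trap]
Let $j$ be an agent and let $S^j\subseteq Q^j$.
\begin{enumerate}
\item A decision $\alpha$ is \emph{$S^j$-safe} at $q\in Q^j$ if
$\delta^j(q,\beta)\in S^j$ for every $\beta\sim_j\alpha$.
\item The set $S^j$ is a \emph{trap} for $j$ if it contains $q^j_0$, is disjoint
from $F^j$, and at each of its states some decision is $S^j$-safe.
\item A trace $t$ \emph{respects} $S^j$ if, for every prefix $h\alpha$ of $t$
with $\alpha\in\Sigma$, the decision $\alpha$ is $S^j$-safe at $q^j(h)$.
\end{enumerate}
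\end{definition}

Informally, when the other agents play their parts of a safe decision, $A^j$
moves into $S^j$ whatever $j$ does. A trap need not be maximal in any sense.

\begin{theorem}\label{thm:char}
A trace $t$ is the primary trace of a $W$-NE iff $t$ satisfies $A^i$ for every
$i\in W$ and, for every $j\notin W$, it respects some trap $S^j$ for $j$.
\end{theorem}

\begin{proof}
($\rightarrow$) Let $t=t_\pi$ for a $W$-NE $\pi$. Then $t$ satisfies the goals
of the agents in $W$. For $j\notin W$, put
\[
S^j=\{\,q^j(h) : h\in H^j_\pi\,\}.
\]
This set contains $q^j_0$, and it is disjoint from $F^j$ by
Lemma~\ref{lem:hist}. By \eqref{eq:H}, the decision $\pi(h)$ is $S^j$-safe at
$q^j(h)$ for every $h\in H^j_\pi$. Hence $S^j$ is a trap. Every finite prefix
$h$ of $t$ lies in $H^j_\pi$ and is followed by $\pi(h)$, so $t$ respects $S^j$.

($\leftarrow$) If a history $h$ is not a prefix of $t$, consider the first round
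in which it differs from $t$, and \emph{blame} $h$ on the least agent whose
action differs in that round. Define $\pi(h)$ as follows.
\begin{enumerate}
\item If $h$ is a prefix of $t$, then $\pi(h)$ is the next decision of $t$.
\item If $h$ is blamed on some $j\notin W$ and $q^j(h)\in S^j$, then $\pi(h)$ is
a decision that is $S^j$-safe at $q^j(h)$. One exists because $S^j$ is a trap.
\item Otherwise $\pi(h)$ is arbitrary.
\end{enumerate}
By rule 1, $t_\pi=t$. Fix $j\notin W$. Since $S^j$ is disjoint from $F^j$, by
Lemma~\ref{lem:hist} it remains to show that $q^j(h)\in S^j$ for all
$h\in H^j_\pi$. We use induction on $|h|$, starting from $q^j_0\in S^j$.

Let $h\in H^j_\pi$ with $q^j(h)\in S^j$. If $h$ is a prefix of $t$, then
$\pi(h)$ is $S^j$-safe at $q^j(h)$ because $t$ respects $S^j$. If not, then in
the first round in which $h$ differs from $t$, the profile $\pi$ prescribed the
decision of $t$, and every agent other than $j$ complied. So $h$ is blamed on
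$j$, and $\pi(h)$ is $S^j$-safe at $q^j(h)$ by rule 2. In both cases
$q^j(h\beta)\in S^j$ for all $\beta\sim_j\pi(h)$, which by \eqref{eq:H}
completes the induction.
\end{proof}

\section{Complexity and Algorithms}

\subsection{PSPACE Upper Bound}

The following nondeterministic algorithm looks for the traps and the trace of
Theorem~\ref{thm:char}.
\begin{enumerate}
\item For each $j\notin W$, guess a set $S^j\subseteq Q^j$. Reject unless it is
a trap for $j$.
\item Guess decisions one at a time and feed them to all $k$ goal DFAs, keeping
the tuple of current states and a mark for each DFA that has been in an
accepting state. Reject if, for some $j\notin W$, a guessed decision is not
$S^j$-safe at the state in which $A^j$ reads it.
\item At a guessed moment of step 2 when all agents in $W$ are marked, save the
current tuple. Continue step 2, and accept if the saved tuple recurs after one
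or more further decisions.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For iBGs with DFA goals, $W$-NE existence is in PSPACE.
\end{theorem}

\begin{proof}
We show that some run of the algorithm accepts iff a $W$-NE exists.

($\rightarrow$) Suppose that an accepting run guesses the word $u$ before saving
the tuple, and the nonempty word $v$ afterwards. The trace $uv^\omega$ satisfies
the goals of the agents in $W$, as all of them are marked by the end of $u$.
Each copy of $v$ is read from the same tuple, so the checks made on $uv$ show
that $uv^\omega$ respects every $S^j$. By Theorem~\ref{thm:char}, a $W$-NE
exists.

($\leftarrow$) Take the primary trace of a $W$-NE and the traps given by
Theorem~\ref{thm:char}. If the algorithm guesses these, no check fails, and from
some moment on all agents in $W$ are marked. There are finitely many tuples, so
one of them occurs twice after that moment. The run that saves it at the first
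of these occurrences accepts.

The algorithm stores the sets $S^j$, two tuples, $k$ marks, and a constant
number of decisions and indices. It tests safety by running through the actions
of one agent, and it tests the trap condition by running through states and
decisions, reusing space. So it works in polynomial space, and Savitch's theorem
applies.
\end{proof}

The algorithm uses $\delta^i$ only to evaluate single transitions. The proof
therefore holds unchanged if the states and actions are listed but the
transition functions are given compactly, by circuits or by binary decision
diagrams.

\subsection{PSPACE Lower Bound}

We use the end-marker reduction of \cite[Section 5.2]{RV21}. A similar one, for
goals given by deterministic B\"uchi automata, appears earlier in
\cite[Section 5.7]{BBMU15}.

Let $B^0,\ldots,B^{k-1}$ be DFAs over an alphabet $\Gamma$, and let
$\#\notin\Gamma$. Define a game $G$ with $k$ agents, in which agent $0$ has the
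action set $\Gamma\cup\{\#\}$ and every other agent has a single action. We may
then identify $\Sigma$ with $\Gamma\cup\{\#\}$. The goal $A^i$ is a DFA for the
language $L(B^i)\#$, obtained from $B^i$ by adding two states $\top$ and $\bot$.
The letter $\#$ leads from the accepting states of $B^i$ to $\top$, all other
new transitions lead to $\bot$, and $\top$ is the only accepting state. The
game, with its transition tables, can be built in polynomial time.

\begin{theorem}\label{thm:lower}
This game has an $\Omega$-NE iff some word is accepted by all of
$B^0,\ldots,B^{k-1}$.
\end{theorem}

\begin{proof}
For $W=\Omega$ there are no deviations to consider, and every trace is the
primary trace of some profile. So an $\Omega$-NE exists iff some trace satisfies
all the goals. A trace satisfies $A^i$ iff it contains $\#$ and the word before
its first $\#$ lies in $L(B^i)$. That word does not depend on $i$, and it can be
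any word of $\Gamma^*$.
\end{proof}

Theorem~\ref{thm:lower} and Kozen's theorem give PSPACE-hardness. Together with
Theorem~\ref{thm:upper}, this proves the main theorem.

\begin{theorem}[Rajasekaran and Vardi \cite{RV21}]\label{thm:main}
Given an iBG $G$ with DFA goals and a set $W$ of its agents, it is
PSPACE-complete to decide whether $G$ has a $W$-NE.
\end{theorem}

\section{Concluding Remarks}

We have derived Theorem~\ref{thm:main} from the definitions and the theorems of
Savitch and Kozen.

\paragraph{Guessing Instead of Solving.}
The safety games of \cite{RV21} serve to find the largest set of states from
which agent $j$ can be kept away from its goal. Working with that set requires
an algorithm that computes it and an argument that no deviation from an
equilibrium leaves it. Allowing any trap removes both tasks. The set is guessed,
and in the proof it is \emph{defined} as the set of states that deviations
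reach. The simplification concerns the proof and not the running time: an
implementation should still compute the largest sets, as \cite{RV21} does in
polynomial time, and not enumerate candidates.

\paragraph{Future Work.}
Our algorithm depends on a trap being small enough to write down. For
nondeterministic or alternating goals \cite{RV22}, a trap in the determinized
automaton may be too large for this. It would be interesting to find classes of
succinct goals for which traps with short, checkable descriptions always
suffice.

\begin{center}
\begin{tabular}{|l||l|}
\hline
\multicolumn{2}{|c|}{Notation Glossary}\\
\hline
Symbol & Meaning\\
\hline
$\Omega$, $W$ & All $k$ agents; the agents required to win\\
$\Sigma_i$, $\Sigma$ & The actions of agent $i$; the decisions\\
$A^i$, $q^i(h)$ & The goal DFA of agent $i$; its state after the history $h$\\
$\alpha\sim_j\beta$ & The decisions $\alpha,\beta$ agree outside coordinate $j$\\
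$\pi$, $t_\pi$ & A profile; its primary trace\\
$H^j_\pi$ & The histories in which all agents other than $j$ follow $\pi$\\
$S^j$ & A set of states of $A^j$, usually a trap for $j$\\
\hline
\end{tabular}
\end{center}

\end{document}
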